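# Three Random Source Tasks Suffice for Dynamically Weighted Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) bound the error of target-aware weighted training by two vanishing terms plus a task distance. We ask how far that distance can be reduced when the weights change during training. We study rank-$r$ linear representations of $\mathbb R^d$, trained by population gradient flow on multi-output least-squares tasks with isotropic inputs and optimal heads. With probability tending to one as $d\to\infty$, three independent Gaussian source tasks with $d$ outputs can drive every initialization exactly to the optimal representation of every target, using at most $4r(d-r)+1$ phases of constant weights. This number is optimal up to a constant factor. From an initialization fixed in advance, accuracy $\varepsilon$ is reached in training time polynomial in $d$ and $\log(1/\varepsilon)$. In contrast, for $r=o(d)$, the best fixed weights leave a typical target at nearly the largest possible distance. Our schedules depend on the target and use one source at a time. We prove that they exist, not that mirror descent finds them.

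## 1 Introduction

Cross-task learning trains a representation on source tasks and reuses it on a target task. Target-Aware Weighted Training (TAWT; Chen et al., 2022) chooses the weights of the sources with the target in mind. Its guarantee contains a *task distance*, the excess target risk of the representation that is optimal for the weighted sources. More data does not reduce this term, and Chen et al. conclude that a nonzero distance calls for fine-tuning.

That theory concerns a single weight vector, while the algorithm changes its weights throughout training. Appendix B of Chen et al. reports that changing weights do better on average than the final weights held fixed. How much of the task distance can changing weights remove?

In this paper, we show that in the linear representation model they can remove all of it, using three random sources that are unrelated to the target. The same three sources serve every target and every rank. The difficulty is that weights are nonnegative, so no source can be trained backwards, and a few sources may confine training to an invariant region. We prove that randomly oriented sources leave no such region in high dimension.

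We also determine the price. The number of phases must be proportional to $r(d-r)$, the number of free parameters of the representation. For $r\le d/8$ and polynomial training time, $o(rd/\log d)$ phases leave most of the distance in place.

We close the introduction with the nearest earlier work. Wu et al. (2020) describe the optimal linear representation for fixed task weights, and Mansour et al. (2021) study the choice of a fixed mixture from few target samples. For changing weights, Rukhovich et al. (2025) use Lie brackets to predict the local effect of reordering domains, and Wen et al. (2026) derive optimal data schedules for given learning-rate schedules. Shumailov et al. (2021) manipulate training by reordering individual examples, which offers many more directions than three tasks do. In control theory, the criterion of Jurdjevic and Kupka (1981) uses controls of both signs, and San Martin and Tonelli (1995) describe the obstructions to controllability on flag manifolds. The latter work suggested our strategy of removing one obstruction for each dimension $k<d$. We know of no earlier result giving global reachability for a constant number of random tasks, or the optimal order of the number of phases.

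## 2 Dynamically Weighted Training

### 2.1 Preliminaries

Task $0$ is the target and tasks $1,\dots,T$ are the sources. Task $t$ has inputs $x\in\mathbb R^d$ with $\mathbb E\,xx^\top=I$, vector labels $W_tx$, and squared loss. Put $M_t=W_t^\top W_t$.

A representation is a map $x\mapsto Q^\top x$, where $Q\in\mathbb R^{d\times r}$ has orthonormal columns and $1\le r<d$. With the best linear head, its risk on task $t$ is
$$\mathcal L_t^\star(E)=\operatorname{tr}M_t-\operatorname{tr}(M_tP),$$
where $P$ projects onto $E=\operatorname{span}Q$. We therefore identify representations with $r$-dimensional subspaces. These form a manifold of dimension
$$N=r(d-r).$$

As in the derivation of TAWT, the representation follows the gradient of $\sum_t\omega_t\mathcal L^\star_t$ for a weight vector $\omega$ in the simplex. Up to a factor of two in time, the flow is $\dot Q=(I-P)M(\omega)Q$, where $M(\omega)=\sum_t\omega_tM_t$. The term $PM(\omega)Q$ only changes the basis of $E$. Hence training for time $s$ sends $E$ to $e^{sM(\omega)}E$.

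A *schedule* with $K$ *phases* consists of weights $\omega^1,\dots,\omega^K$ and durations $s_1,\dots,s_K\ge0$. It ends at
$$E_{\rm end}=e^{s_KM(\omega^K)}\cdots e^{s_1M(\omega^1)}E_{\rm init}.\tag{1}$$

### 2.2 Derivation of the Schedule

Let $T=3$. Let $U$ and $V$ be orthonormal eigenbases of $M_2$ and $M_3$, ordered by decreasing eigenvalue. Every span of $r$ eigenvectors is an equilibrium of training on that source. Almost every subspace flows toward the top span, and almost every subspace is reached from near the bottom span. So we need to travel from top to bottom. We do this in $N$ steps, each replacing an eigenvector index $k$ by $k+1$.

Source 1 makes these steps possible. Define
$$X(s)=V^\top e^{sM_1}U,\qquad \Delta_k(s)=\text{the leading }k\times k\text{ minor of }X(s).$$
Near a time at which $\Delta_k$ alone vanishes, $X(s)$ exchanges the indices $k$ and $k+1$, up to triangular factors. If $\Delta_k$ changes sign there, adjusting $s$ controls one new coordinate in both directions. This leads to the following schedule.

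> **Schedule 1.** Train on source 2 for time $\tau$. Then, for $n=1,\dots,N$:
> 1. Train on source 1 for a time $s_n$ near a sign change of the appropriate $\Delta_k$.
> 2. Train for time $\tau$ on source 3 if $n$ is odd, and on source 2 if $n$ is even.

The durations $s_1,\dots,s_N$ encode the target.

## 3 Theoretical Guarantees

### 3.1 A Dynamic Task Distance

Let $E_\star$ minimize $\mathcal L^\star_0$. The task distance of Chen et al. is
$$\mathtt{dist}(\omega)=\sup_E\mathcal L_0^\star(E)-\mathcal L_0^\star(E_\star),$$
where $E$ ranges over the minimizers of $\sum_t\omega_t\mathcal L_t^\star$.

**Definition 1 (Dynamic task distance).** Given $E_{\rm init}$, let $\mathtt{dist}_{K,S}$ be the infimum of $\mathcal L_0^\star(E_{\rm end})-\mathcal L_0^\star(E_\star)$ over schedules with at most $K$ phases and total duration at most $S$.

### 3.2 Performance Guarantees for Three Sources

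We consider a sequence of problems with $d\to\infty$. Throughout, $C$ denotes an absolute constant.

**Assumption 1 (One spread spectrum).** The matrix $M_1$ is deterministic, $\|M_1\|\le1$, and its empirical eigenvalue distribution converges weakly to a law $\mu$ without atoms.

**Assumption 2 (Two random orientations).** The matrices $M_2$ and $M_3$ are independent. Each has a density on the symmetric matrices that is invariant under orthogonal conjugation.

Let $g>0$ be the smallest gap between consecutive eigenvalues of $M_2$ or of $M_3$.

**Theorem 1 (Three sources reach every target).** Let Assumptions 1 and 2 hold. With probability tending to one, the following hold simultaneously for all ranks $1\le r<d$ and all targets, with each phase using a single source.

(a) From every initialization, a schedule with at most $4N+1$ phases ends exactly at $E_\star$.

(b) If the initialization for each rank is fixed independently of the sources, then for every $\varepsilon\in(0,1)$,
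$$\mathtt{dist}_{2N+1,\,S}\le\varepsilon\operatorname{tr}M_0,\qquad S=d^{C}(1+1/g)\log(e/\varepsilon).$$

**Corollary 1 (Gaussian sources).** Let $W_1,W_2,W_3\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/(5d))$ entries. Then the conclusions of Theorem 1 hold with $S=d^C\log(e/\varepsilon)$.

### 3.3 Lower Bounds

For the target in the next theorem, all distances lie in $[0,1]$.

**Theorem 2 (Few phases do not help).** Let $d\ge3$. Fix any $T$ sources with $\|M_t\|\le1$ and any initialization. Let $M_0=P_\star/r$, where $P_\star$ projects onto a uniformly random $r$-dimensional subspace $E_\star$.

(a) For fixed weights,
$$\mathbb E\inf_\omega\mathtt{dist}(\omega)\ge1-\frac{2r}d-\frac{CT\log d}{d}.$$

(b) For all $K\ge1$ and $S\ge 0$,
$$\mathbb E\,\mathtt{dist}_{K,S}\ge1-\frac{2r}d-\frac{CKT\log(d+S)}{rd}.$$

(c) If $KT<N$, then almost surely no schedule with $K$ phases ends at $E_\star$, whatever its duration.

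Consider three Gaussian sources and $r=o(d)$. Part (a) says that the task distance is $1-o(1)$ even at the best weights, while Corollary 1 removes it entirely. Part (c) shows that exact matching needs at least $N/3$ phases, so the optimal number is $\Theta(N)$. Part (b) shows that, in polynomial time, even halving the expected distance needs $\Omega(N/\log d)$ phases.

Under our assumptions, the number of sources cannot be reduced either.

**Proposition 1 (No source can be dropped).** There are sources satisfying Assumptions 1 and 2 for which, with probability tending to one, deleting any one source has the following effect. For every rank, some subspace cannot be reached from some initialization by any schedule.

## 4 Discussion

In this model, the task distance reflects the restriction to fixed weights. Changing weights can substitute for fine-tuning, but they then need about as many adjustable numbers as the representation has parameters. It follows that an advantage of changing weights over fixed weights is not by itself evidence that the sources resemble the target. Our sources are independent of the target, and all information about it enters through the schedule.

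**Limitations and Future Work.** Our results concern reachability, and imply no saving in target samples. The durations may require high precision, and we do not analyze the mirror descent rule of TAWT. Our weights are vertices of the simplex, which the TAWT objective allows but the balance condition in its generalization theorem does not. Our labels are vectors, whereas that theorem is stated for scalar labels. It remains open whether Corollary 1 holds with two Gaussian sources, or with uniformly balanced weights.

## A Omitted Proofs

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Put $\eta=e^{-d^3}$ and $\Delta_0=1$. A quantity is *tame* if its norm is at most $\exp(d^C)$. After giving their columns random signs, $U$ and $V$ are independent Haar matrices.

We use concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz in the Frobenius norm, then
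$$\mathbb P(f\ge\mathbb Ef+t)\le e^{-(d-2)t^2/(24L^2)}.\tag{2}$$

### A.1 Proof of Theorem 1

The proof rests on a probabilistic lemma and a deterministic one. We take $d$ large throughout.

**Lemma 1 (Every minor changes sign).** With probability tending to one, for each $1\le k<d$ there is a closed interval $J_k\subset[0,d]$ such that:

- $|\Delta_k|\le\eta^3$ on $J_k$, and its endpoint values are $\eta^3$ and $-\eta^3$, in some order;
- $|\Delta_j|\ge\eta$ on $J_k$ for all $0\le j\le d$ with $j\ne k$.

For a set $I\subset\{1,\dots,d\}$ of size $r$, *chart $I$* consists of the subspaces with a basis
$$e_b+\sum_{a\notin I}Z_{ab}e_a,\qquad b\in I.$$
The entries of $Z$ are the coordinates of the subspace. Let $I_0=\{1,\dots,r\}$ and $I_N=\{d-r+1,\dots,d\}$. Let $O_n=U$ for even $n$ and $O_n=V$ for odd $n$.

**Lemma 2 (Steering).** Suppose the conclusion of Lemma 1 holds. Let $O_0^\top E$ lie in chart $I_0$ and $O_N^\top E'$ in chart $I_N$, with coordinates of norm at most $B\ge1$. Then Schedule 1 sends $E$ exactly to $E'$ for some $s_1,\dots,s_N\in[0,d]$ and $\tau\le(d^C+\log B)/g$.

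*Part (b).* The first $r$ rows of $U^\top Q_{\rm init}$ have a determinant distributed as $\Delta_r(0)$. By (3) below, its absolute value exceeds $\eta$ for all $r$ with probability tending to one. The singular values of this block are at most one, so they all exceed $\eta$. The initial coordinates thus have norm at most $\sqrt d/\eta$.

Now consider the principal angles between $O_N^\top E_\star$ and the coordinate subspace $I_N$. Reduce each angle exceeding $\arccos\varepsilon$ to that value. This moves the projector by at most $\varepsilon$ in operator norm, and so raises the target risk by at most $\varepsilon\operatorname{tr}M_0$. The new subspace has coordinates of norm at most $\sqrt d/\varepsilon$. Lemma 2 reaches it with $2N+1$ phases in time at most $Nd+(N+1)\tau$.

*Part (a).* Work in the eigenbasis of $M_3$. Almost surely the differences $\lambda_i-\lambda_j$ ($i\neq j$) of its eigenvalues are distinct and nonzero, and all entries of $M_2$ are nonzero. Polynomials in $\operatorname{ad}M_3$, applied to $M_2$, then isolate every off-diagonal matrix unit. The sources therefore generate a Lie algebra containing $\mathfrak{sl}_d$, which spans every tangent space of the manifold of subspaces.

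Under this condition, the subspaces reached from any given one in at most $N$ single-source phases contain an open set (Krener, 1974). Indeed, suppose $j<N$ phases sweep out a $j$-dimensional submanifold. Some source field fails to be tangent to it somewhere, since otherwise all brackets would be tangent. Appending that source adds a dimension.

The same holds in reversed time. Both charts in Lemma 2 are dense. So at most $N$ phases lead from $E_{\rm init}$ to an admissible $E$, and at most $N$ lead from an admissible $E'$ to $E_\star$. Lemma 2 joins $E$ to $E'$ with $2N+1$ phases. ∎

#### A.1.1 Proof of Lemma 1

Write $M=M_1$.

**Step 1: two minors are never small together.** Let $\gamma_k$ be the leading minors of a standard Gaussian $d\times d$ matrix. Given its first $k-1$ columns, $\gamma_k$ is centered Gaussian with a standard deviation $v_k$. This $v_k$ is distributed as a product $\chi_2\cdots\chi_k$ of independent chi variables, so $\mathbb Ev_k^{-3/2}\le C^d$. Hence, for $\delta\le 1$ and $j<k$,
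$$\mathbb P(|\gamma_k|\le\delta)\le C^d\delta,$$
$$\mathbb P(|\gamma_j|,|\gamma_k|\le\delta)\le\mathbb P(v_k\le\delta^{3/4})+\delta^{1/4}\,\mathbb P(|\gamma_j|\le\delta)\le C^d\delta^{9/8}.$$

Fix $s\in[0,d]$. By the QR factorization of $e^{sM}U$, the minors $\Delta_k(s)$ are those of a Haar matrix, multiplied by factors of at least $e^{-d^2}$. Likewise, the $\gamma_k$ are the minors of a Haar matrix multiplied by factors independent of that matrix. With probability at least $1/2$, these last factors are all at most $d^d$. Taking $\delta=2\eta e^{d^2}d^d$ gives
$$\mathbb P(|\Delta_k(s)|\le2\eta)\le e^{Cd^2}\eta,\qquad \mathbb P(|\Delta_j(s)|,|\Delta_k(s)|\le2\eta)\le e^{Cd^2}\eta^{9/8}.\tag{3}$$

On $[0,d]$ we have $|\Delta_k'|\le de^{d^2}$. Take a union bound over all pairs $j<k$ and a grid of spacing $\eta/(de^{d^2})$. Except with probability $e^{Cd^2}\eta^{1/8}=o(1)$, no $s\in[0,d]$ has two minors of absolute value at most $\eta$.

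It now suffices to show that every $\Delta_k$ takes a value above $\eta$ and a value below $-\eta$ on $[0,d]$. Between two such times lies an interval $J_k$ with the first required property, and the second follows from what we just proved.

Let $p_k$ be the probability that $\Delta_k$ fails to take both values. For any $m\le d$ deterministic times $t_i\in[0,d]$, (3) gives
$$p_k\le\mathbb P\big(\Delta_k(t_1),\dots,\Delta_k(t_m)\text{ have one sign}\big)+e^{-d}.\tag{4}$$
We will show that $\sum_kp_k\to0$.

By Jacobi's identity, $\Delta_k(s)$ equals $\det X(s)$ times the trailing $(d-k)$-minor of $V^\top e^{-sM}U$. The sign of $\det X(s)$ is constant, and the arguments below apply equally to $-M$. We may therefore assume $k\le d/2$.

**Step 2: reduction to nearly orthogonal vectors.** Let $E(s)$ be the span of the first $k$ columns of $e^{sM}U$, and condition on $U$. Generate the first $k$ columns of $V$ by Gram–Schmidt from standard Gaussian vectors $h_1,\dots,h_k$. Let $x_i$ be a unit vector in $E(t_i)$ orthogonal to $h_1,\dots,h_{k-1}$.

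Expanding the determinant along $h_k$, we can choose the sign of $x_i$ independently of $h_k$ so that $\Delta_k(t_i)$ has the sign of $\langle h_k,x_i\rangle$. Suppose that
$$|\langle x_i,x_j\rangle|\le1/m\quad\text{for all }i\ne j.\tag{5}$$
Then the Gram matrix of the $x_i$ has norm at most $2$. The function $h\mapsto\sum_i\max(\langle h,x_i\rangle,0)$ is thus $\sqrt{2m}$-Lipschitz, with Gaussian mean $m/\sqrt{2\pi}$. By Gaussian concentration, it vanishes with probability at most $e^{-m/(8\pi)}$. The same holds with $-h$ in place of $h$. So (4) becomes
$$p_k\le2e^{-m/(8\pi)}+\mathbb P\big((5)\text{ fails}\big)+e^{-d}.\tag{6}$$

**Step 3: an overlap bound.** Let $E,E'$ be fixed subspaces of dimension $k\ge2$, whose projectors satisfy $|(I-P')P|^2\ge\alpha k$ with $\alpha>0$. Let $x\in E$ and $x'\in E'$ be unit vectors orthogonal to $h_1,\dots,h_{k-1}$. We claim that for $0<t\le1$,
$$\mathbb P(|\langle x,x'\rangle|>t)\le4\sqrt k\,e^{-\alpha t^2k/16}.\tag{7}$$

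Give $x$ a random sign, so that it is distributed as $z/|z|$ for a standard Gaussian $z$ in $E$. Standard chi-square tail bounds give
$$\mathbb P\big(|(I-P')z|^2\le\alpha k/2\big)\le e^{-\alpha k/16},\qquad\mathbb P(|z|^2\ge2k)\le e^{-k/8}.$$
Let $Q'$ be an orthonormal basis of $E'$ and put $b=Q'^\top x$. Except with probability $2e^{-\alpha k/16}$, we have $1-|b|^2\ge\alpha/4$. Condition on such an $x$.

Let $\nu$ be the law under which $h_1,\dots,h_{k-1}$ are independent $\mathcal N(0,I-xx^\top)$ vectors. Let $D$ be the volume spanned by their projections onto $E\cap x^\perp$. The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states that parametrizing $k-1$ vectors in $\mathbb R^k$ by their span and their positions within it has Jacobian proportional to their volume. Thus the conditional law of the $h_i$ given $x$ has density $D/\mathbb E_\nu D$ with respect to $\nu$.

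Under $\nu$, $D$ is distributed as a product $\chi_1\cdots\chi_{k-1}$. Since $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$, we have $(\mathbb E\chi_j)^2\ge j^2/(j+1)$. The second moment of the density is therefore at most $\prod_{j<k}(j+1)/j=k$.

Under $\nu$, the vectors $Q'^\top h_i$ have covariance $\Sigma=I-bb^\top$. Their common normal $Q'^\top x'$ is then proportional to $\Sigma^{-1/2}\zeta$, with $\zeta$ uniform on the unit sphere of $\mathbb R^k$. As $|\Sigma^{-1/2}\zeta|\ge1$,
$$|\langle x,x'\rangle|\le\frac{|\langle b,\zeta\rangle|}{\sqrt{1-|b|^2}}.$$
The cap bound $\mathbb P(|\zeta_1|>u)\le2e^{-ku^2/2}$ gives $\nu(|\langle x,x'\rangle|>t)\le2e^{-\alpha t^2k/8}$. By Cauchy–Schwarz, the true conditional probability is at most $\sqrt{2k}\,e^{-\alpha t^2k/16}$. This proves (7).

**Step 4: large $k$.** Let $P(s)$ project onto $E(s)$, and put $f=|(I-P(0))MP(0)|$. Let $\sigma_d^2$ be the variance of the eigenvalues of $M$. It tends to a positive limit by Assumption 1. Each off-diagonal entry of $U^\top MU$ has mean square $d\sigma_d^2/((d-1)(d+2))$, so $\mathbb Ef^2\ge k\sigma_d^2/3$.

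The function $f$ is $3$-Lipschitz in $U$, and its law is the same for $U$ Haar in $SO(d)$. By (2), there are $\kappa\in(0,1)$ and $c>0$, depending only on $\mu$, such that $f\ge\kappa\sqrt k$ except with probability $e^{-cd}$. Assume this inequality.

We have $\dot P=\Psi(P)$, where $\Psi(P)=MP+PM-2PMP$. On projectors of rank $k$, the map $\Psi$ is $6$-Lipschitz and satisfies $|\Psi|\le\sqrt{2k}$. Also $|\Psi(P(0))|=\sqrt2f\ge\kappa\sqrt{2k}$. So for $s\le\kappa/12$, the velocity $\dot P(s)$ is within $\kappa\sqrt{2k}/2$ of $\dot P(0)$. For $s,s'$ in this range,
$$|(I-P(s'))P(s)|^2=\tfrac12|P(s)-P(s')|^2\ge\kappa^2(s-s')^2k/4.$$

For $k\ge2$, take $m=\lceil16\pi\log k\rceil$ and $t_i=i\kappa/(12m)$. Apply (7) with $\alpha=\kappa^4/(576m^2)$ and $t=1/m$. Then (6) gives
$$p_k\le q_k+e^{-cd}+e^{-d},\qquad q_k=\frac2{k^2}+4m^2\sqrt k\exp\Big(-\frac{\kappa^4k}{9216\,m^4}\Big).$$
The sequence $q_k$ is summable and does not depend on $d$.

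**Step 5: fixed $k$.** Let $\psi(s)=\int e^{s\lambda}\,d\mu(\lambda)$. Represent $E(0)$ as the span of a standard Gaussian $d\times k$ matrix $G$. By Chebyshev's inequality, $d^{-1}G^\top e^{sM}G\to\psi(s)I_k$ in probability for each fixed $s$. Hence, in probability,
$$\|P(s)P(s')\|\longrightarrow\varrho(s,s')=\frac{\psi(s+s')}{\sqrt{\psi(2s)\psi(2s')}}.$$

Let $\mu_s$ be the probability law proportional to $e^{2s\lambda}\mu$, and let $\lambda_+$ be the top of the support of $\mu$. For $\delta>0$, Cauchy–Schwarz gives
$$\varrho(s,s')\le\mu_s(\lambda>\lambda_+-\delta)^{1/2}+\mu_{s'}(\lambda\le\lambda_+-\delta)^{1/2}.$$
The second term vanishes as $s'\to\infty$. The first vanishes as $\delta\to0$, because $\mu$ has no atoms.

So for any $m$ we can choose $t_1<\dots<t_m$, independent of $d$, with $\varrho(t_i,t_j)\le1/(2m)$ for $i\ne j$. Then (5) holds with probability tending to one, and (6) gives $\limsup_dp_k\le2e^{-m/(8\pi)}$. Since $m$ is arbitrary, $p_k\to0$. Together with Step 4, this yields $\sum_kp_k\to0$. ∎

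#### A.1.2 Proof of Lemma 2

We use the classical description of the stable and unstable manifolds of this flow as Schubert cells (see Helmke and Moore, 1994). The steps are joined by a fixed-point argument in the style of covering relations (Zgliczyński and Gidea, 2004).

**Step 1: charts.** In chart $I$, split $Z$ into $Z^+=(Z_{ab})_{a<b}$ and $Z^-=(Z_{ab})_{a>b}$. In the eigenbasis of source 2 or 3, training on that source for time $\tau$ multiplies $Z_{ab}$ by $e^{\tau(\lambda_a-\lambda_b)}$. It expands $Z^+$ and contracts $Z^-$, each by a factor of at least $e^{g\tau}$.

A subspace lies in $\{Z^-=0\}$ exactly when it has a basis whose last nonzero entries occupy the positions in $I$. So invertible upper triangular matrices preserve $\{Z^-=0\}$. Similarly, invertible lower triangular matrices preserve $\{Z^+=0\}$.

Writing $c$ for the complement of $I$, a matrix $A$ acts on the chart by
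$$Z\mapsto(A_{cI}+A_{cc}Z)(A_{II}+A_{Ic}Z)^{-1}.\tag{8}$$
Suppose $A$ is triangular and $A^{\pm1}$ are tame. Then $A_{II}$ is triangular, and its inverse is tame by Cramer's rule. Thus (8) and its first two derivatives are tame on a ball about $0$ whose radius has a tame reciprocal. The inverse of its derivative at $0$ is $Z\mapsto(A^{-1})_{cc}ZA_{II}$, which is also tame.

**Step 2: a factorization.** Let $w_k(y)$ be the identity matrix with the block $\begin{pmatrix}y&-1\\1&0\end{pmatrix}$ in positions $k,k+1$. We claim that on $J_k$,
$$X(s)=L(s)\,w_k(y(s))\,R(s),\tag{9}$$
where $L$ is lower triangular, $R$ is upper triangular, all factors are continuous, and $L^{\pm1},R^{\pm1}$ are tame. Moreover, the endpoint values of $y$ have opposite signs and tame reciprocals.

Perform Gaussian elimination with one $2\times2$ pivot $Y$, in positions $k,k+1$. This writes $X$ as a unit lower triangular matrix, times a block diagonal matrix, times a unit upper triangular matrix. The entries are minors of $X$, which are at most $e^{d^2}$, divided by minors $\Delta_j$ with $j\neq k$. They are therefore tame. The scalar pivots are $\Delta_j/\Delta_{j-1}$, and
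$$Y_{11}=\Delta_k/\Delta_{k-1},\qquad\det Y=\Delta_{k+1}/\Delta_{k-1},\qquad|Y_{22}|\le e^{d^2}/\eta.$$
It follows that $|Y_{11}Y_{22}|\le\eta e^{d^2}|\det Y|\le\frac12|\det Y|$. So $|Y_{12}Y_{21}|\ge\frac12|\det Y|$, and $1/Y_{21}$ is tame. With $y=Y_{11}/Y_{21}$,
$$Y=\begin{pmatrix}y&-1\\1&0\end{pmatrix}\begin{pmatrix}Y_{21}&Y_{22}\\0&\det Y/Y_{21}\end{pmatrix}.$$
This gives (9), with tame inverses by Cramer's rule. The statement about $y$ holds because $\Delta_{k-1}$ and $Y_{21}$ are tame and keep their signs on $J_k$. The same argument applies to $X(s)^\top$, which has the same leading minors.

**Step 3: one exchange.** Suppose $k\in I$ and $k+1\notin I$, and let $I'$ be $I$ with $k$ replaced by $k+1$. We claim that there is a tame $\Lambda\ge1$ with the following property. For $s\in J_k$ and $|v|,|u'|\le1/\Lambda$, there are a number $y^*$ and a subspace $F$, both continuous in $(s,v,u')$, such that:

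1. $F$ lies in chart $I$, with $Z^-=v$ and $|Z^+|\le\Lambda$.
2. $L(s)w_k(y^*)R(s)F$ lies in chart $I'$, with $Z^+=u'$ and $|Z^-|\le\Lambda$.
3. $|y^*|$ is smaller than $|y|$ at both endpoints of $J_k$.

Let $F_Z$ be the subspace with coordinates $Z$ in chart $I$. For a free parameter $\theta\in\mathbb R$, define
$$\Theta_s(\theta,Z)=\Big(\big(R(s)^{-1}F_Z\big)^-,\ \big(L(s)w_k(\theta)F_Z\big)^+\Big),$$
using chart $I$ in the first entry and chart $I'$ in the second.

Direct computation shows that $w_k(\theta)$ maps chart $I$ to chart $I'$, affinely in $(\theta,Z)$. The plus coordinates of $w_k(\theta)F_Z$ are the entries of $Z^+$, up to order and sign, together with one new coordinate $\theta-Z_{k+1,k}$. By the invariance statements of Step 1, $\Theta_s(0,0)=0$ and
$$D\Theta_s(0,0)[\theta,Z]=\big(A_1Z^-,\ A_2(Z^+,\theta-Z_{k+1,k})\big).$$
Here $A_1$ and $A_2$ are, up to signed permutations, diagonal blocks of the block triangular derivatives of (8) for $R^{-1}$ and $L$. They have tame inverses, and hence so does $D\Theta_s(0,0)$.

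Choose a tame $\Lambda_0\ge1$ that bounds this inverse, and bounds $D^2\Theta_s$ on the ball of radius $1/\Lambda_0$. For $|(v,u')|\le1/(4\Lambda_0^3)$, the map
$$\xi\mapsto\xi-D\Theta_s(0,0)^{-1}\big(\Theta_s(\xi)-(v,u')\big)$$
is a $\frac12$-contraction of the ball of radius $1/(2\Lambda_0^2)$. Its fixed point $(y^*,Z)$ is continuous in $(s,v,u')$ and has norm at most $2\Lambda_0|(v,u')|$. Taking $F=R(s)^{-1}F_Z$ and a large enough tame $\Lambda$ proves the claim.

**Step 4: joining the exchanges.** Pass from $I_0$ to $I_N$ by raising the largest index one step at a time to $d$, then the next largest to $d-1$, and so on. This gives sets $I_0,\dots,I_N$, where step $n$ replaces some $k_n$ by $k_n+1$. The matrix $O_n^\top e^{sM_1}O_{n-1}$ is $X(s)$ or $X(s)^\top$, so Step 3 applies to it. Write $y_n$ for its function $y$ in (9).

Take unknowns $(s_n,v_n,u_n')_{n=1}^N$ in the compact convex set given by $s_n\in J_{k_n}$ and $|v_n|,|u'_n|\le1/\Lambda$. Step 3 assigns to them a number $y_n^*$, the plus part $u_n$ of the input subspace, and the minus part $v_n'$ of the output subspace.

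Chart $I_0$ has only minus coordinates, and chart $I_N$ has only plus coordinates. Let $v_0'$ be the coordinates of $O_0^\top E$, and let $u_{N+1}$ be those of $O_N^\top E'$. Choose $\tau$ with $e^{g\tau}=\Lambda\max(\Lambda,B)$. For $0\le n\le N$, let $D_n$ be the action on chart $I_n$ of the corresponding phase of length $\tau$.

Let $\epsilon_n$ be the sign of $y_n$ at the right endpoint of $J_{k_n}$, and let $\Pi_n$ be the nearest-point map onto that interval. Consider
$$(s_n,v_n,u'_n)\mapsto\Big(\Pi_n\big(s_n-\epsilon_n(y_n(s_n)-y_n^*)\big),\ D_{n-1}v'_{n-1},\ D_n^{-1}u_{n+1}\Big).$$
This map is continuous. By the choice of $\tau$, it sends the convex set into itself, so Brouwer's theorem gives a fixed point.

By property 3, the map moves either endpoint of $J_{k_n}$ strictly inward. At the fixed point, each $s_n$ is therefore interior, and $y_n(s_n)=y_n^*$. By (9), training on source 1 for time $s_n$ carries input $n$ to output $n$. The other two components say that the phases of length $\tau$ carry $E$ to the first input, each output to the next input, and the last output to $E'$. ∎

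### A.2 Proof of Corollary 1

Almost surely $\|M_1\|\to4/5$, and the spectrum of $M_1$ converges to a Marchenko–Pastur law without atoms. So Theorem 1 applies conditionally on $M_1$. It remains to bound $g$.

The ordered singular values of a standard Gaussian $d\times d$ matrix have density proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_ie^{-\sigma_i^2/2}$. Add $h\in[0,d^{-3/2}]$ to $\sigma_1,\dots,\sigma_k$. The first product does not decrease. If $\sigma_1\le3\sqrt d$, the second shrinks by a factor of at most $e^4$. Hence
$$\mathbb P\big(\sigma_k-\sigma_{k+1}\le d^{-3},\ \sigma_1\le3\sqrt d\big)\le e^4\,\mathbb P\big(\sigma_k-\sigma_{k+1}\in[h,h+d^{-3}]\big).$$
Averaging over $h$ bounds the left side by $e^4d^{-3/2}$. A union bound over $k$ gives $g\ge d^{-7}/5$ with probability tending to one. ∎

### A.3 Proof of Theorem 2

A representation with projector $P$ has excess target risk $1-\operatorname{tr}(PP_\star)/r$. We first bound such overlaps over a rational family.

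**Lemma 3.** Let $1\le q\le d$, and let $\mathcal C$ be a set of positive semidefinite matrices $\rho$ with $\operatorname{tr}\rho=1$ and $\|\rho\|\le1/q$. Suppose $\mathcal C$ is covered by the images of at most $d$ maps $a\mapsto A(a)/b(a)$, where $a\in\mathbb R^p$, and $b$ and the entries of $A$ are polynomials of degree at most $D\ge1$. Then
$$\mathbb E\sup_{\rho\in\mathcal C}\operatorname{tr}(\rho P_\star)\le\frac{2r}d+\frac{Cp\log(dD)}{qd}.$$

*Proof.* The bound is trivial if $p>d^2$. Otherwise we use the fact that $m\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDm/p)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Apply it to $b$ and the polynomials $A_{ij}-ld^{-4}b$, for integers $|l|\le d^4$.

Choose one member of $\mathcal C$ for each map and each pattern that occurs. This gives a set $\mathcal C_0$ whose cardinality has logarithm at most $Cp\log(dD)$. It approximates each member of $\mathcal C$ entrywise within $d^{-4}$, and so approximates each overlap within $d^{-2}$.

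Write $P_\star=OP_0O^\top$ with $P_0$ fixed and $O$ Haar in $SO(d)$. The function $f_\rho=|\rho^{1/2}OP_0|$ is $q^{-1/2}$-Lipschitz, its square is $\operatorname{tr}(\rho P_\star)$, and its mean is at most $\sqrt{r/d}$. Thus
$$f_\rho^2\le2r/d+2(f_\rho-\mathbb Ef_\rho)_+^2.$$
Apply (2) with a union bound over $\mathcal C_0$, and integrate the tail. ∎

*Part (a).* The minimizers of the weighted risk are the top-$r$ eigenspaces of $M(\omega)$. Average $P/r$ uniformly over the choices within a tied eigenspace. The result is a convex combination of eigenprojectors of $M(\omega)$, each normalized to trace one. So $\mathtt{dist}(\omega)\ge1-\sup_\rho\operatorname{tr}(\rho P_\star)$, where $\rho$ ranges over these normalized eigenprojectors.

If $\lambda$ has multiplicity $j$, its normalized eigenprojector is $\partial_\lambda^{j-1}\operatorname{adj}(\lambda I-M(\omega))$ divided by the trace of that matrix. Apply Lemma 3 with $p=T+1$, $D=d$ and $q=1$.

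*Part (b).* The matrix $G$ in (1) is an entire function of the $KT$ numbers $a_{it}=s_i\omega^i_t$, and $\|G^{-1}\|\le e^S$. Its Taylor polynomial $\tilde G$ of degree $n$ satisfies
$$\|G-\tilde G\|\le\sum_{j>n}S^j/j!\le2^{-n}e^{2S}.$$
For some $n=O(S+\log d)$, we get $\|G^{-1}\|\,\|G-\tilde G\|\le d^{-2}$. The projectors $P$ and $\tilde P$ onto $GE_{\rm init}$ and $\tilde GE_{\rm init}$ then satisfy $\|P-\tilde P\|\le d^{-2}$. The matrix $\tilde P$ is rational in $a$, of degree at most $2rn$. Apply Lemma 3 to $\tilde P/r$ with $p=KT$ and $q=r$.

*Part (c).* The endpoint (1) is a smooth function of $a\in\mathbb R^{KT}$. If $KT<N$, its image has measure zero. ∎

### A.4 Proof of Proposition 1

We use an invariant orthant, a classical obstruction for bilinear systems (Sachkov, 1998). Take any $M_1$ satisfying Assumption 1. For $t=2,3$, let $M_t=z_tz_t^\top+d^{-5}G_t^\top G_t$. Here $z_t$ is a standard Gaussian vector, $G_t$ is distributed as $W_t$ in Corollary 1, and all are independent. Assumption 2 holds.

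Any pair of sources contains such an $M_t$, and it is independent of the other member of the pair. Work in an eigenbasis of that other member, with signs chosen to make $z_t$ positive. With probability tending to one, all coordinates of $z_t$ exceed $d^{-2}$ and $\|G_t\|\le1$. Then every mixture of the pair has nonnegative off-diagonal entries, so every matrix in (1) is entrywise nonnegative.

A subspace that contains a nonzero nonnegative vector therefore always contains one. It can never reach an $r$-dimensional subspace of $(1,\dots,1)^\perp$. ∎
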